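# The limits of cutting at neighboring vertices: sharp bounds for integer programs in two variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Owen and Mehrotra showed that cuts from variable disjunctions solve a bounded mixed-integer program to any tolerance if they are generated at all $\gamma$-optimal vertices. They suggested that a few vertices near the optimal one may serve in practice. We determine how far the search can be truncated for integer programs with a nonzero objective and two variables in $\{0,\dots,M\}$, $M\ge2$. With nearest-point cuts in any $\ell_q$ norm, exploring all vertices within $R$ pivots of the optimum guarantees termination if and only if $R\ge M-1$. We also give a lower bound that holds for every choice of cuts. For all $R\ge 0$ and $L\ge2$ there is a polygon on which any procedure that takes its variable disjunctions from vertices within $R$ pivots of the optimum needs at least $2^{L-1}$ iterations to halve the integrality gap. On the same polygon, the untruncated algorithm with $\gamma\ge1$ and a fixed tolerance needs a number of iterations polynomial in $R$ and $L$.

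**Key words.** integer programming – disjunctive cuts – convergence – lower bounds

## 1. Introduction

For mixed binary programs, Balas, Ceria and Cornuéjols [1] gave a finite cutting plane algorithm that uses only variable disjunctions violated by the current optimal solution. Owen and Mehrotra [6] showed by a two-variable example that cutting at the optimal solution can fail for general-integer variables. They restored convergence by cutting at every vertex whose value is within a fixed $\gamma>0$ of the optimum. There may be very many such vertices. They therefore proposed to look for them by simplex pivots and, in practice, to end the search early [6, Sects. 4.2 and 5]. Their analysis does not cover this truncated search.

Other work has taken different directions. Sen and Sherali [7] had earlier studied convergence and nonconvergence of disjunctive cutting plane methods. Chen, Küçükyavuz and Sen [4] obtained finite convergence by using multi-term disjunctions, and Del Pia and Weismantel [5] extended convergence of iterated closures to rational polyhedra. Basu, Conforti, Di Summa and Jiang gave a convergent algorithm in the plane based on general split cuts [2]. They also gave instances on which every proof by variable-disjunction cuts is infinite or exponentially long [3]. Those bounds apply wherever the cuts are generated, so they do not distinguish a truncated search from a complete one. To our knowledge, the only published obstruction to truncation is the failure of cutting at the optimal vertex alone.

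In this paper we find the exact search radius that is needed for two variables. We define the truncated algorithm in Sect. 2. In Sect. 3 we give two examples in the box $[0,M]^2$, valid for every $\ell_q$ norm. The first is a triangle on which a search of radius $R\le M-3$ never closes more than a fraction $(R+2)/M$ of the integrality gap. The necessary radius is thus exponential in the input size, even with three constraints. In the second example, radius $M-2$ fails although all but three vertices are explored at every iteration.

In Sect. 4 we prove a matching convergence theorem for $M\ge2$ and any nonzero objective: a connected search may stop after $2M-2$ vertices. This number does not depend on the constraints, the norm or the tolerances. In Sect. 5 we allow any selection of nearby vertices, any cuts from the variable disjunctions they violate, and small perturbations of the objective. Every such procedure can be exponentially slower than the complete search.

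## 2. Variable disjunctions and truncated searches

Consider the problem
$$\text{minimize } c^Tx\quad\text{subject to } x\in K\cap\mathbb Z^2, \tag{IP}$$
where $K\subseteq[0,M_1]\times[0,M_2]$ is a polytope, $M_1$ and $M_2$ are integers, and $c\ne0$. A *strip* is a set $\Sigma=\{x\mid\beta<x_j<\beta+1\}$ with $\beta\in\mathbb Z$. For a polytope $S$, let
$$\mathcal P_\Sigma(S)=\operatorname{conv}(S\setminus\Sigma).$$

Fix a norm, and let $v\in\Sigma$ be a vertex of $S$. The cut of [6] is obtained from a point $x^*$ of $\mathcal P_\Sigma(S)$ nearest to $v$. One takes a subgradient $\xi$ of $\|x-v\|$ at $x^*$ for which $\xi^Tx\ge\xi^Tx^*$ is valid on $\mathcal P_\Sigma(S)$. The vector $\xi$ has dual norm one, and this *nearest-point cut* can be written as
$$\xi^T(x-v)\ge\operatorname{dist}(v,\mathcal P_\Sigma(S)). \tag{1}$$
We use three elementary properties.

- **(P1)** An inequality valid for $\mathcal P_\Sigma(S)$ removes from $S$ only points of $\Sigma$. If it removes a point, then any edge it creates lies in the closure of $\Sigma$, because each point of that edge is a limit of removed points.
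- **(P2)** Every $x$ satisfying (1) has $\|x-v\|\ge\operatorname{dist}(v,\mathcal P_\Sigma(S))$, and (1) is tight at every point of $\mathcal P_\Sigma(S)$ nearest to $v$. Both facts follow from $\xi^T(x-v)\le\|x-v\|$.
- **(P3)** Let $H\supseteq\mathcal P_\Sigma(S)$ be a closed half-plane with $v\notin H$. Suppose that some point of $H$ nearest to $v$ lies in the relative interior of a segment contained in $\mathcal P_\Sigma(S)\cap\partial H$. Then (1) defines $H$. Indeed, (1) is tight at that point by (P2), and hence on the whole segment.

The algorithm of [6, Fig. 2] has tolerances $\varepsilon>0$ and $\bar\varepsilon\in(0,\frac12]$, and starts from $S^0=K$. For (IP), iteration $i$ is as follows.

1. Compute $z^i=\min\{c^Tx\mid x\in S^i\}$ and select a set $\Omega^i$ of vertices of $S^i$. We call these vertices *explored*.
2. Stop if an explored vertex differs by less than $\bar\varepsilon$ in each coordinate from an integer point $\bar x\in S^i$ with $c^T\bar x-z^i<\varepsilon$.
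3. Obtain $S^{i+1}$ by adding a cut (1), computed from $S^i$, for every explored vertex and every strip containing it.

The algorithm also stops, reporting infeasibility, if $S^i$ or one of the required sets $\mathcal P_\Sigma(S^i)$ is empty.

In [6], $\Omega^i$ consists of all *$\gamma$-optimal* vertices, those with $c^Tv\le z^i+\gamma$. A *connected search* is any rule under which $\Omega^i$ contains an optimal vertex and is connected in the graph of $S^i$. A *pivot* is a move along an edge. The *search of radius $R$* takes all vertices within $R$ pivots of an optimal vertex.

## 3. Geometrical examples

In this section we show that searches of radius less than $M-1$ can fail. We take $M_1=M_2=M\ge2$ and $c=(1,1)$. We assume that the norm is *absolute*, meaning that $\|x\|$ depends only on $|x_1|$ and $|x_2|$. Such a norm is nondecreasing in $|x_1|$ and $|x_2|$, and every $\ell_q$ norm, $1\le q\le\infty$, is absolute.

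### 3.1. Cuts along a chain

Let $d=x_1-x_2$ and $B=\{x\mid M-1<x_1+x_2<M\}$. Define the lines
$$L_{2k}=\{x\mid x_1=k\},\qquad L_{2k+1}=\{x\mid x_2=M-1-k\},\qquad k=0,\dots,M-1.$$
Substitution shows that
$$\nu-M<d<\nu-M+1\quad\text{on }L_\nu\cap B. \tag{2}$$
Thus these lines cross $B$ in order. The part of $B$ strictly between $L_\nu$ and $L_{\nu+1}$ is called *cell $\nu$*.

For $1\le\nu\le2M-2$, let $\Sigma_\nu$ be the strip between $L_{\nu-1}$ and $L_{\nu+1}$. A point of $L_\nu\cap B$ lies in $\Sigma_\nu$ and in no other strip. For $1\le\nu\le2M-3$, a point of cell $\nu$ lies in exactly the strips $\Sigma_\nu$ and $\Sigma_{\nu+1}$.

A *chain* of a polygon $S$ is an arc of its lower boundary from $L_0$ to $L_{2M-1}$ with the following properties. Along the arc, $x_1$ strictly increases and $x_2$ strictly decreases. The arc lies in $B$, except that its ends may satisfy $x_1+x_2=M$. We write $p_\nu$ for the point where the chain meets $L_\nu$.

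**Lemma 1.** *Let $v$ be a vertex on a chain of $S$. Let $\Sigma$ be a strip containing $v$ whose boundary lines meet the chain at $a$ and $b$. Then the boundary line of the cut (1) passes through $a$ and $b$. The cut removes the open arc between $a$ and $b$, and it holds strictly on $S\setminus(\Sigma\cup\{a,b\})$.*

*Proof.* Write the line through $a$ and $b$ as $w^Tx=w_0$ with $w>0$, and let $H=\{x\mid w^Tx\ge w_0\}$. The open arc contains a vertex, so it lies outside $H$. The set $\{x\in S\mid w^Tx\le w_0\}$ is the convex hull of the closed arc, and is therefore contained in $\Sigma\cup\{a,b\}$. In particular $H\supseteq\mathcal P_\Sigma(S)$. It remains to show that (1) defines $H$.

Take a point of $H$ nearest to $v$ and replace it by its componentwise maximum with $v$. The result $x'$ is still in $H$ and is no farther from $v$. Thus $x'$ is a nearest point, $x'\in\partial H$, and $x'\ge v$. It lies between the horizontal and vertical projections of $v$ onto $\partial H$. Both coordinates of $v$ are strictly between those of $a$ and $b$, so these projections are in the relative interior of $[a,b]$. The result follows from (P3). □

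We call $[a,b]$ the *chord* of $\Sigma$. Adding such cuts turns a chain into another chain with the same ends.

**Lemma 2.** *Suppose that all fractional explored vertices lie on a chain, and that the strips containing them are exactly $\Sigma_s,\Sigma_{s+1},\dots,\Sigma_t$. Then $p_{s-1}$ and $p_{t+1}$ are vertices of the next polygon. Between them, the new chain has exactly one vertex in each of the cells $s,\dots,t-1$ and no other vertex. The rest of the boundary is unchanged.*

*Proof.* By Lemma 1, the cuts are given by the chords $[p_{\nu-1},p_{\nu+1}]$ for $s\le\nu\le t$. The boundary points they remove are exactly those on the chain strictly between $p_{s-1}$ and $p_{t+1}$.

The point where the chord of $\Sigma_\nu$ crosses $L_\nu$ is not on the old chain and lies in no other strip. It therefore satisfies all the other cuts strictly. Hence each chord supplies one edge, and this edge crosses $L_\nu$ in its relative interior. The new arc consists of these edges in order, so consecutive edges meet in the cell between their lines. The points $p_{s-1}$ and $p_{t+1}$ are ends of the first and last of these edges. □

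### 3.2. Two examples

Both examples are symmetric under the exchange of $x_1$ and $x_2$. As in the example of [6], two points of equal value escape every cut.

For $1\le k\le M-1$, we say that a symmetric chain has *type $k$* if its vertices are its ends, the points $p_{M-1-k}$ and $p_{M+k}$, and one point in each cell $M-1+r$ with $|r|<k$. For $k=M-1$ the two named points are the ends. A symmetric chain has *type $0$* if it has just one vertex other than its ends. In every case the central vertex lies on the diagonal, in cell $M-1$, and is the unique optimal vertex.

Let $r\le\min\{k,M-2\}$. In a chain of type $k$, the strips containing the vertices within $r$ pivots of the center are exactly $\Sigma_{M-1-r},\dots,\Sigma_{M+r}$. Lemma 2 now gives the following rule:
$$\text{if also } r\ge k-1,\text{ then cutting at these vertices produces a chain of type } r+1. \tag{3}$$

**Theorem 1.** *Let $0\le R\le M-3$, and let $K$ be the triangle*
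$$x_1+x_2\le M,\qquad (2M+1)x_1+(2M-1)x_2\ge M(2M-1),\qquad (2M-1)x_1+(2M+1)x_2\ge M(2M-1).$$
*The optimal value of (IP) is $M$, and $z^0=M-\frac12$. With an absolute norm, the search of radius $R$ gives*
$$z^i\le M-\frac{M-2-R}{2M}\qquad\text{for all } i.$$
*Thus it closes at most a fraction $(R+2)/M$ of the gap, and it never stops if $\varepsilon\le(M-2-R)/(2M)$.*

*Proof.* The vertices of $K$ are $(0,M)$, $(M,0)$ and $(\frac M2-\frac14,\frac M2-\frac14)$. This gives the two optimal values and shows that $K$ has a chain of type $0$. The ends of the chain are integer points, so they generate no cuts if they are explored. By (3), the chain of $S^i$ has type $\min\{i,R+1\}$, and only the strips $\Sigma_{M-1-R},\dots,\Sigma_{M+R}$ are ever used.

Let $\nu=M-2-R$. The point $p_\nu$ of the original chain lies in none of these strips, so it is never removed. At this point $x_1\ge\nu/2$; for odd $\nu$ this follows from $x_1+x_2\ge M-\frac12$. On the side of $K$ containing $p_\nu$ we have $M-x_1-x_2=x_1/(M-\frac12)$. Hence $c^Tp_\nu\le M-\nu/(2M)$, and the result follows. □

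**Theorem 2.** *For every $M\ge2$ there is a feasible instance in $[0,M]^2$ on which the search of radius $M-2$ never stops, for any absolute norm and any $\varepsilon\le\frac14$. At each iteration the search explores the best $2M-3$ of the $2M$ vertices.*

*Proof.* Let $D=M-\frac14$. Let $K$ be the convex hull of $(M,M)$ and the points given by
$$x_1-x_2=r,\qquad x_1+x_2=M-\frac12+\frac{r^2}{4D^2},\qquad r\in\{0,\pm1,\dots,\pm(M-2)\}\cup\{\pm D\}.$$
As a function of $r$, the sum $x_1+x_2$ is strictly convex and has slope less than one in absolute value. These points are therefore the vertices of a chain from $(0,D)$ to $(D,0)$. By (2), the point with integer parameter $r$ lies in cell $M-1+r$, so the chain has type $M-1$.

By (3), every $S^i$ has a chain of type $M-1$ with the same ends. The explored vertices are exactly the $2M-3$ inner vertices of this chain, and $z^i\le D$. The point $(1,M-1)$ is feasible, and no integer point of $K$ has value less than $M$. Thus the stopping test is never satisfied. □

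If $\gamma\ge\frac12$, all the explored vertices in both examples are $\gamma$-optimal. The failing searches are then truncations of the search in [6].

## 4. A convergence theorem for truncated searches

In this section we show that one more vertex than in Theorem 2 is always enough. The main result is Theorem 3. The first step of its proof is the limiting argument of [6]. The remaining steps show that, in an infinite run, the edges meeting explored vertices must eventually come from different strips.

We use the following consequence of [6, Lemma 2]. If polytopes $S^i$ decrease to a nonempty set $\hat S$, then every extreme point of $\hat S$ is the limit of a subsequence of vertices $x^i\in S^i$.

**Theorem 3.** *Let $M_1,M_2\ge2$, $c\ne0$ and $\gamma>0$, and let the norm be arbitrary. Consider a connected search in which each $\Omega^i$ either contains all $\gamma$-optimal vertices or has at least $M_1+M_2-2$ elements. Then the algorithm stops after finitely many iterations.*

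*Proof.* Assume that the run is infinite. Let $\hat S=\bigcap_iS^i$ and $z^*=\lim z^i$. The optimal face $G$ of $\hat S$ has value $z^*$ and is a point or a segment. Put $u(x)=z^*-c^Tx$ and $g_i=z^*-z^i$. We refer to $u$ as the *height*.

*Step 1: limits of explored vertices.* Suppose that a subsequence of explored vertices $v^i$ converges to $v\in G$. Then $v$ is not an integer point, since otherwise the algorithm would stop. Let $\Sigma$ be a strip containing $v$. Since $v$ satisfies all cuts, (P2) gives $\operatorname{dist}(v^i,\mathcal P_\Sigma(S^i))\to0$. Each point of $\mathcal P_\Sigma(S^i)$ is a convex combination of two points of $S^i\setminus\Sigma$. By compactness, $v$ is a convex combination of two points of $\hat S\setminus\Sigma$. They lie on opposite sides of $\Sigma$, and they belong to the face $G$. Therefore
$$G\text{ meets both boundary lines of every strip containing }v. \tag{4}$$

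The explored optimal vertices accumulate in $G$. It follows that $G$ is a segment $[e,e']$ with $e\ne e'$, and that explored vertices accumulate at neither end.

Moreover, $g_i>0$ for all $i$. Otherwise the optimal faces of the $S^i$ would eventually be nested segments decreasing to $G$, and their ends would converge to $e$ and $e'$. In particular, every $S^i$ is two-dimensional.

*Step 2: the location of explored vertices.* Let $\tau$ be any affine function with $\tau(e)=0$ and $\tau(e')=1$. Use $(\tau,u)$ as coordinates, and let
$$h_i(t)=\max\{u(x)\mid x\in S^i,\ \tau(x)=t\}.$$
This function is concave, and $0\le h_i\le g_i$ on $[0,1]$. By Step 1 there is a $\delta\in(0,\frac12)$ such that, for large $i$, no explored vertex lies in either of the boxes
$$\{|\tau|\le\delta,\ |u|\le\delta\},\qquad\{|\tau-1|\le\delta,\ |u|\le\delta\}.$$
By concavity, all one-sided slopes of $h_i$ on $[\delta,1-\delta]$ have absolute value at most $\sigma_i=g_i/\delta$, and $\sigma_i\to0$.

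We claim that, for large $i$, every explored vertex lies on the graph of $h_i$ and has $\delta<\tau<1-\delta$. This holds for an explored optimal vertex. Suppose that it holds for $v$, and let $w$ be a neighbor of $v$. Then $w$ is on the graph, and $|u(w)|=O(\sigma_i)$ because $K$ is bounded. By compactness, the distance from $w$ to $G$ tends to zero, uniformly in the choice of $v$. Hence, for large $i$, either $w$ lies in one of the boxes or $\delta<\tau(w)<1-\delta$. The claim follows from the connectedness of $\Omega^i$.

The function $h_i$ attains its positive maximum in $(0,1)$, so it is positive throughout $(0,1)$. Thus the explored vertices also have positive height.

*Step 3: the form of the cuts.* Call a strip *recurrent* if it contains an explored vertex in infinitely many iterations. Let $\Sigma$ be a recurrent strip of the variable $x_j$, and take a subsequence of explored vertices $v^i\in\Sigma$ converging to some $v$. By Step 2, $v$ is in the relative interior of $G$.

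Suppose first that $x_j$ is constant on $G$. By (4), $G$ lies on a boundary line of $\Sigma$, and $\Sigma$ is on the side $u>0$. For large $i$ we then have $\mathcal P_\Sigma(S^i)=S^i\cap\{u\le0\}$. By (P3), applied with the segment $G$, the cut at $v^i$ is $u\le0$. This contradicts $g_{i+1}>0$.

We may therefore take $\tau$ in Step 2 to be a function of $x_j$, and write $\Sigma=\{t_0<\tau<t_1\}$. We show that $0\le t_0<t_1\le1$. Suppose that $t_1>1$; the case $t_0<0$ is symmetric. By (4), $\tau(v)=t_0$, so $t_0\in[\delta,1-\delta]$. Let $a^i$ be the highest point of $S^i$ on the line $\tau=t_0$.

Since $G$ misses $\{\tau\ge t_1\}$, there is a $\mu>0$ such that $u\le-\mu(\tau-t_0)$ on $S^i\cap\{\tau\ge t_1\}$ for large $i$. On $S^i\cap\{\tau\le t_0\}$ we have $u\le h_i(t_0)+\sigma_i(t_0-\tau)$. Thus, for large $i$, the maximum of $u+\mu\tau$ over $\mathcal P_\Sigma(S^i)$ is attained at $a^i$.

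Put $\Delta_i=\tau(v^i)-t_0>0$. The value of $u+\mu\tau$ at $v^i$ exceeds this maximum by at least $(\mu-\sigma_i)\Delta_i$. Hence there is a constant $\kappa>0$ such that the normal $\xi^i$ of the cut at $v^i$ satisfies
$$(\xi^i)^T(a^i-v^i)\ge\operatorname{dist}(v^i,\mathcal P_\Sigma(S^i))\ge\kappa\Delta_i .$$
Now $(v^i-a^i)/\Delta_i\to e'-e$ and $e'-v^i\to(1-t_0)(e'-e)$, and the $\xi^i$ are bounded. It follows that $(\xi^i)^T(e'-v^i)<0$ for large $i$. The cut then removes $e'\in\hat S$, a contradiction. So $G$ meets both boundary lines of $\Sigma$.

Let $q_i$ be the affine function that agrees with $h_i$ at $t_0$ and $t_1$. Its slope tends to zero, and $u\le q_i(\tau)$ is valid for $\mathcal P_\Sigma(S^i)$. As in Sect. 3, we call its graph over $[t_0,t_1]$ the chord of $\Sigma$. Let $t$ be the $\tau$-coordinate of any explored vertex in $\Sigma$. Concavity gives
$$h_i(t)-h_i(t_0)\le\sigma_i(t-t_0),\qquad h_i(t)-h_i(t_1)\le\sigma_i(t_1-t).$$
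Consequently $h_i(t)-q_i(t)=o(1)\min\{t-t_0,\,t_1-t\}$, uniformly over these vertices. For large $i$, the points of the half-plane $u\le q_i(\tau)$ nearest to the vertex therefore lie in the relative interior of the chord. By (P3), the cut is $u\le q_i(\tau)$.

There are finitely many strips in the box. We can thus choose $i_0$ so that, from iteration $i_0$ on, every cut is given by the chord of a recurrent strip.

*Step 4: counting edges.* A new chord of $\Sigma$ is no higher at either end than an earlier chord of $\Sigma$, and it differs from that chord because it removes a vertex. It therefore removes the relative interior of the earlier chord. Hence each edge of $S^i$, $i\ge i_0$, lies on an edge of $S^{i_0}$ or on the most recent chord of a recurrent strip.

A supporting line of $S^{i_0}$ that meets the relative interior of $G$ must be the line $u=0$. By Step 2, no explored vertex lies on an edge of $S^{i_0}$ when $i$ is large. Also by Step 2, $\Omega^i$ is then a path that omits some vertex of $S^i$. It meets $|\Omega^i|+1$ edges, all of which lie on most recent chords.

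We claim that these chords eventually supply at most $M_1+M_2-2$ edges. If $G$ is parallel to an axis, then only one variable has recurrent strips, and the claim follows from $M_1,M_2\ge2$. Otherwise, reflect the coordinates within the box so that $e<e'$ componentwise.

Suppose that the strips $0<x_1<1$ and $0<x_2<1$ are both recurrent. By Step 3, $e=0$. The height has opposite signs on the two positive axes; say $u(1,0)<0$. Then $e$ is the highest point of $S^i$ on $x_2=0$. For large $i$, the cuts from $0<x_2<1$ therefore have the form $x_2\le\lambda x_1$ with $\lambda>0$. After one such cut, $e$ is the only remaining point on $x_1=0$, so later cuts from $0<x_1<1$ have the same form. Of two different inequalities of this form, the weaker is tight only at $e$.

Thus these two strips, whether or not both are recurrent, eventually supply at most one edge between them. The same argument at $e'$ applies to the two strips $M_j-1<x_j<M_j$. These four strips are distinct, and the box contains $M_1+M_2$ strips, so the claim follows.

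We conclude that $|\Omega^i|\le M_1+M_2-3$ for large $i$. By hypothesis, $\Omega^i$ then contains all $\gamma$-optimal vertices. But a subsequence of vertices converges to $e$, and these vertices are eventually $\gamma$-optimal. This contradicts Step 1. □

**Corollary 1.** *Let $M\ge2$ and fix an absolute norm. The search of radius $R$ stops on every instance of (IP) in $[0,M]^2$, for all tolerances, if and only if $R\ge M-1$.*

*Proof.* The search explores either all vertices or $2R+1$ of them, so Theorem 3 applies when $R\ge M-1$. If $R\le M-2$, apply Theorem 2 with $R+2$ in place of $M$. □

The proof of Theorem 3 also shows that an infinite run requires an exact tie.

**Corollary 2.** *Let $K$ be rational and let the norm be Euclidean. If $c$ is not a multiple of a rational vector, then every connected search for (IP) stops.*

*Proof.* All the polygons $S^i$ are rational. Suppose that the run is infinite. Steps 1–3 above do not use the size of $\Omega^i$. Let $a\ne a'$ be the first and last points of $G$ that lie in the closure of a recurrent strip.

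One coordinate of $a$, say $a_1$, is an integer. If $a_2$ is not an integer, then the strip containing $a$ is not recurrent, by Step 3 and the choice of $a$. The highest point of $S^i$ on $x_1=a_1$ converges to $a$, so it eventually lies in no recurrent strip and is never removed. It then equals $a$. In either case $a$ is rational, and so is $a'$. Since $c^T(a-a')=0$, we have a contradiction. □

## 5. A lower bound for arbitrary local procedures

Corollary 2 suggests repairing a short search by perturbing the objective. One might also select the vertices or the cuts more carefully. In this section we show that a search can remain exponentially slow under small perturbations and under every such selection.

An *$R$-local procedure* obtains $S^{i+1}$ from $S^i$ by adding any finite set of inequalities. Each must be valid for $\mathcal P_\Sigma(S^i)$, for some strip $\Sigma$ containing a vertex within $R$ pivots of an optimal vertex. In particular, the procedure may add complete descriptions of all these sets.

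Given integers $R\ge0$ and $L\ge2$, put
$$\rho=R+4,\qquad M=2\rho+1,\qquad\theta=2^{-L},\qquad\eta=\frac{\theta}{1+\rho^2}.$$
Let $c=(1,1)$, $d=x_1-x_2$ and $y=x_1+x_2-(M-1)$. Define $K_{R,L}$ as the convex hull of $(0,M)$, $(M,0)$ and the points given by
$$d=2r,\qquad y=\eta(1+r^2),\qquad r=-\rho,\dots,\rho.$$
This polygon has $2R+11$ vertices, whose coordinates have $O(L+\log M)$ bits. Its boundary consists of a chain and the *base* $[(0,M),(M,0)]$. The optimal value of (IP) is $M$, and $z^0=M-1+\eta$.

The lower bound uses the fact that variable disjunctions make slow progress near a lattice point, which is also exploited in [3, Theorem 2.9]. In our example the delay can be avoided, but only by cutting far from the optimum.

**Theorem 4.** *The following statements hold for $K_{R,L}$.*

*(a) Every $R$-local procedure has $z^i\le M-1+2\eta$ for all $i<2^{L-1}$. This remains true if the $R$ pivots may start from any vertex of value at most $z^i+\eta$.*

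*(b) With $\gamma\ge1$ and an absolute norm, the algorithm that explores all $\gamma$-optimal vertices stops within $1+2M^3\varepsilon^{-2}\ln(1/\eta)$ iterations. It explores at most $3M+2$ vertices in each iteration.*

*Proof.* (a) Let $W$ be the segment joining the two vertices with $d=\pm2\rho$ and $y=\theta$. Put $\alpha_i=\eta(1-\theta)^{-(i+1)}$. For $i<2^{L-1}$, Bernoulli's inequality gives $\alpha_i\le2\eta\le\theta$. For these $i$ we prove by induction that
$$W\subseteq S^i,\qquad(\rho,\rho+\alpha_i)\in S^i,\qquad(\rho+\alpha_i,\rho)\in S^i. \tag{5}$$
This implies the bound on $z^i$. The initial chain meets the lines $x_1=\rho$ and $x_2=\rho$ at $y=\eta/(1-\eta/2)\le\alpha_0$, and $W$ meets them at $y=\theta$. So (5) holds for $i=0$.

Assume (5), and let $i+1<2^{L-1}$. The convex inequality $y\ge\eta(1+d^2/4)$ holds at all vertices of $K_{R,L}$, and hence on $S^i$. A vertex from which the pivots start has $y\le3\eta$, so it has $|d|<3$.

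By (P1), every edge of $S^i$ other than the base is part of an edge of the original chain or lies in the closure of a strip. In both cases the changes in $d$ and $y$ along the edge satisfy $|\Delta d|\le2+|\Delta y|$. The total variation of $y$ around $S^i$ is at most $2$. A simple path of at most $R$ such edges from the starting vertex therefore stays in the region $|d|<2R+5$. In particular it cannot reach the base, whose ends have $|d|=M$.

Two points of $K_{R,L}$ in a common strip differ in $d$ by less than $3$. Since $2\rho=2R+8$, no strip available to the procedure contains an end of $W$. Thus $W\subseteq\mathcal P_\Sigma(S^i)$ for each available $\Sigma$, and $W\subseteq S^{i+1}$.

Next, let $\Sigma$ be the strip $\rho<x_1<\rho+1$. The set $\mathcal P_\Sigma(S^i)$ contains $(\rho,\rho+\alpha_i)$ and $W$. The segment from $(\rho,\rho+\alpha_i)$ to $(\rho+1,\rho-1+\theta)\in W$ passes through $(\rho+t,\rho)$, where
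$$t=\frac{\alpha_i}{1+\alpha_i-\theta}\le\alpha_{i+1}.$$
Since $(\rho+\theta,\rho)\in W$, convexity gives $(\rho+\alpha_{i+1},\rho)\in\mathcal P_\Sigma(S^i)$. This point lies in no other strip, so it belongs to $S^{i+1}$. The same argument with the coordinates exchanged completes the induction.

(b) Since $\gamma\ge1$, every vertex is explored. By Lemma 1 all cuts are given by chords, and each $S^i$ is bounded by the base and a symmetric chain. A later chord of a strip removes the relative interior of an earlier one, so each of the $2M$ strips supplies at most one edge. The original polygon has $M+2$ edges. This proves the bound on the number of vertices.

Let $y_\nu$ be the value of $y$ at the point $p_\nu$ of the current chain, and use primes for the next iteration. We have $y_0=y_{2M-1}=1$. By symmetry we may define
$$E=\sum_{k=0}^{M-1}\ln y_{2k}=\sum_{k=0}^{M-1}\ln y_{2k+1},$$
and $-M\ln(1/\eta)\le E\le0$.

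For $0\le k\le M-2$, the inequality given by the segment $[p_{2k},p_{2k+2}]$ is valid for the next polygon. Indeed, either it is added as a cut, or $\Sigma_{2k+1}$ contains no vertex and it is already valid. Intersecting this segment with $L_{2k+1}$ gives
$$y'_{2k+1}\ge\frac{y_{2k}}{1+y_{2k}-y_{2k+2}},\qquad\text{and so}\qquad\ln y'_{2k+1}\ge\ln y_{2k}+y_{2k+2}-y_{2k}.$$
Summing over $k$ and writing $s=y_{2M-2}\in(0,1]$, we obtain
$$E'-E\ge s-1-\ln s\ge\tfrac12(1-s)^2.$$

The integer vertex $(M,0)$ is always explored. If the algorithm does not stop, then $1-y\ge\varepsilon$ at the center of the chain. Along the chain, $1-y$ is a concave function of $x_1$ that vanishes at $x_1=M$. Its value at $x_1=M-1$ is therefore $1-s\ge\varepsilon/M$. Each iteration that does not stop increases $E$ by at least $\varepsilon^2/(2M^2)$, and the result follows. □

Part (a) covers perturbed objectives. If $\|\tilde c-c\|_1\le\eta/M$, then every vertex that is optimal for $\tilde c$ has original value at most $z^i+\eta$, and $\tilde c$ may change at every iteration. In part (b), any other $\gamma>0$ can be accommodated by multiplying $c$ and $\varepsilon$ by $\gamma$.

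Taking $R=L$ and $\varepsilon=\frac12$ gives instances of size $O(L^2)$. The complete search solves them in $O(L^4)$ iterations, whereas every $L$-local procedure needs at least $2^{L-1}$.

## 6. Conclusions

We have determined how far the vertex search of Owen and Mehrotra can be truncated for two integer variables in $\{0,\dots,M\}$, with $M\ge2$ and a nonzero objective. A connected search of $2M-2$ vertices always suffices, while for absolute norms the best $2M-3$ vertices may not. The corresponding threshold for the number of pivots is exactly $M-1$. We have also shown that a search of radius $R$ can be exponentially slower than the complete search when the range is $2R+9$, whichever variable-disjunction cuts it generates. These are worst-case results, and they do not assess cutting at neighboring vertices as a heuristic within branch-and-cut.

Theorem 3 does not extend to higher dimensions as stated. Take the product of the instance of Theorem 2 for $M=2$ with an $N$-gon in two continuous variables of cost zero. With the Euclidean norm, exploring the $N$ optimal vertices reproduces the infinite run of that theorem. Whether a search *radius* bounded in terms of the ranges of the integer variables suffices in higher dimensions remains open.
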